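# A Short Convergence Proof for Preconditioned Conjugate Gradient Algorithms of Shortest Residual Type

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pytlak and Tarnawski proved that an infinite run of their preconditioned Polak–Ribière algorithm drives either the objective to $-\infty$ or the gradient to zero. They assume a Lipschitz gradient, scaling matrices that are uniformly bounded together with their inverses, and bounded step-sizes, but no convexity. We give a short direct proof under the same assumptions. One scalar product with an angle bisector bounds the gradient by the two latest search directions, which replaces the case analysis and limiting arguments of the original proof. It also shows that the gradients are square summable when the function values are bounded below. As supplements, we recover their theorem on BFGS scaling for strongly convex functions and clarify a hypothesis of their general convergence criterion.

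**Key words:** *preconditioned conjugate gradient, method of shortest residuals, global convergence*

**Mathematics Subject Classification:** *90C06, 90C26, 65K05*

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathcal R^n} f(x), \tag{1.1}$$

where $f$ is of class $C^1$ and need not be convex. Conjugate gradient algorithms take steps $x_{k+1}=x_k+\alpha_kd_k$ along directions $d_k=-g_k+t_kd_{k-1}$, where $g_k=\nabla f(x_k)$. Al-Baali [1] proved global convergence for the Fletcher–Reeves choice of $t_k$ under strong Wolfe conditions. The Polak–Ribière choice can fail on nonconvex functions (Powell [9]). It becomes convergent if one modifies the coefficient (Gilbert and Nocedal [3]) or the line search (Grippo and Lucidi [4]).

A related family of methods uses the rule

$$d_k=-\mathbf{Nr}\{g_k,-\beta_kd_{k-1}\}, \tag{1.2}$$

where $\mathbf{Nr}\{a,b\}$ is the point of the segment $[a,b]$ nearest to the origin. The case $\beta_k=1$ is due to Lemaréchal [6] and Wolfe [13], and for quadratics it is the method of shortest residuals of Hestenes [5]. Pytlak [10] introduced general $\beta_k$, including a Polak–Ribière version. Dai and Yuan [2] analyzed the method further and allowed the segment to be replaced by the whole line. See also the monograph [11].

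Pytlak and Tarnawski [12] apply (1.2) in the variables $D_kx$, where the nonsingular matrix $D_k$ may change at every iteration. The relevant vectors become

$$\hat g_k=D_k^{-T}g_k,\qquad \hat d_k=D_kd_k,\qquad \hat g^c_{k-1}=D_k^{-T}g_{k-1},\qquad \hat d^c_{k-1}=D_kd_{k-1}. \tag{1.3}$$

Their main result for nonconvex problems, [12, Theorem 4], is the global convergence of the Polak–Ribière version. Its proof first shows that $d_k\to0$. It then establishes a general criterion, [12, Theorem 3], by distinguishing three positions of the point $\mathbf{Nr}$ and computing limits of two angles along subsequences. A further argument by contradiction applies that criterion.

We keep the first step and replace the rest by the inequality

$$\|g_k\|\le C\,(2\|d_k\|+\|d_{k-1}\|), \tag{1.4}$$

which holds at every iteration, with an explicit $C$, under the hypotheses of that theorem. **The complete proof consists of Lemmas 1 and 2 and Section 3.**

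Several ingredients are borrowed. Lemma 1 is the classical argument of Zoutendijk and Wolfe (see [8]), in the form of [12, Lemma 2]. The two estimates in (3.4) have counterparts in [12], the second only in the limit. Bounding the gradient by search directions when steps are controlled is in the spirit of [4]. Lemma 2 is elementary geometry. Our contribution is to use it to join these estimates into (1.4). We know of no earlier proof along these lines, although our detailed comparison is with [12] only, as we did not have the texts of [2], [10] and [11] at hand.

Theorems 3, 4 and 6 below carry the numbers of their counterparts in [12]. Theorem 4 is the main one and does not depend on the other two. Theorem 3 requires one hypothesis of [12, Theorem 3] to hold along subsequences, and Section 6 shows that the criterion is false otherwise.

Norms are Euclidean for vectors and spectral for matrices, $\langle a,b\rangle=a^Tb$, and $\mathrm{rd}(a,b)$ is the angle between $a$ and $b$.

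## 2 General Algorithm

We state the algorithm of [12] with optional restarts, which are needed only in Section 5. The original algorithm is the case in which no iteration $k\ge1$ is a restart.

**Algorithm.** Parameters: $0<\mu<\eta<1$, scalars $\hat\beta_k$, nonsingular matrices $D_k$ with $D_0=I$. Data: $x_0$. For $k=0,1,\dots$:

1. Either *restart* by taking $\hat d_k=-\hat g_k$, which is obligatory for $k=0$, or take
$$\hat d_k=-\mathbf{Nr}\{\hat g_k,-\hat\beta_k\hat d^c_{k-1}\}. \tag{2.1}$$
2. Put $d_k=D_k^{-1}\hat d_k$, and stop if $d_k=0$.
3. Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies
$$f(x_k)-f(x_{k+1})\ge\mu\alpha_k\|\hat d_k\|^2, \tag{2.2}$$
$$g_{k+1}^Td_k\ge-\eta\|\hat d_k\|^2. \tag{2.3}$$

As in [12], all convergence statements concern infinite runs. Thus $d_k\ne0$, and so neither endpoint of the segment in (2.1) is zero.

The point $w=\mathbf{Nr}\{a,b\}$ satisfies the optimality condition $\langle a-w,w\rangle\ge0$, with equality if $w\neq b$. Therefore

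$$g_k^Td_k=\langle\hat g_k,\hat d_k\rangle\le-\|\hat d_k\|^2. \tag{2.4}$$

At a restart, (2.4) holds with equality.

**Assumption 1** *There is $L>0$ with $\|g_{k+1}-g_k\|\le L\|x_{k+1}-x_k\|$ for all $k$.*

This is the Lipschitz condition of [12], required only at the pairs of points where it is applied there.

**Assumption 2** *There are $d_l,d_u>0$ with $d_l\|x\|^2\le\|D_kx\|^2\le d_u\|x\|^2$ for all $x$ and $k$.*

By (2.2), the values $f(x_k)$ decrease to a limit $f_\infty\ge-\infty$.

**Lemma 1** *If Assumptions 1–2 hold and $f_\infty>-\infty$, then*

$$\sum_{k=0}^\infty\|d_k\|^2\le\frac{L\,(f(x_0)-f_\infty)}{\mu(1-\eta)d_l^2}.$$

*Proof.* Subtracting (2.4) from (2.3) gives

$$(1-\eta)\|\hat d_k\|^2\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2. \tag{2.5}$$

Hence $\alpha_k\ge(1-\eta)d_l/L$, and (2.2) yields $f(x_k)-f(x_{k+1})\ge\mu(1-\eta)d_l^2\|d_k\|^2/L$. Sum over $k$. □

The next lemma says that a segment can pass near the origin only if an endpoint is short or the endpoints point in nearly opposite directions.

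**Lemma 2** *If $a,b\ne0$ and $w\in[a,b]$, then*

$$2\|w\|\ge\bigl(1+\cos\mathrm{rd}(a,b)\bigr)\min\{\|a\|,\|b\|\}.$$

*Proof.* Let $z=a/\|a\|+b/\|b\|$ and $c=1+\cos\mathrm{rd}(a,b)\ge0$. Then $\langle a,z\rangle=c\|a\|$, $\langle b,z\rangle=c\|b\|$ and $\|z\|\le2$. So $2\|w\|\ge\langle w,z\rangle\ge c\min\{\|a\|,\|b\|\}$. □

The reader interested in the main theorem may now pass to Section 3. For arbitrary coefficients $\hat\beta_k$, the two lemmas give the following criterion.

**Theorem 3** *Let Assumptions 1–2 hold and $f_\infty>-\infty$. Suppose that $0<\nu_2\|D_k\|\|D_k^{-1}\|<1$ for all $k$, and that*

$$g_k^Td_{k-1}\le\nu_2\|g_k\|\|d_{k-1}\| \tag{2.6}$$

*whenever (2.1) selects a point other than an endpoint. If $\mathcal K$ is an infinite set of indices and, for some $\nu_1>0$,*

$$\liminf_{k\in\mathcal K}\hat\beta_k\|d_{k-1}\|\ge\nu_1\liminf_{k\in\mathcal K}\|g_k\|, \tag{2.7}$$

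*then $\liminf_{k\in\mathcal K}\|g_k\|=0$. In particular, a cluster point of $\{x_k\}$ is stationary if (2.7) holds along a subsequence converging to it.*

*Proof.* Write $\nu=\nu_2$ and note that $0<\nu<1$. We claim that, for $k\ge1$,

$$\|\hat d_k\|\ge\frac{(1-\nu^2)^2}{64}\min\{\|\hat g_k\|,\hat\beta_k\|\hat d^c_{k-1}\|\}. \tag{2.8}$$

This suffices. The left side tends to zero by Lemma 1. If $\liminf_{k\in\mathcal K}\|g_k\|$ were positive, (2.7) and Assumption 2 would keep the right side above a positive constant for large $k\in\mathcal K$.

The claim is trivial if $\hat\beta_k\le0$ or if $-\hat d_k$ is an endpoint. Otherwise let $u,v$ be the unit vectors along $\hat g_k,\hat d^c_{k-1}$, and let $D=D_k/\|D_k\|$. The eigenvalues $t$ of $A=DD^T$ lie in $[\nu^2,1]$, where $t+\nu^2/t\le1+\nu^2$. As in the usual proof of the Kantorovich inequality,

$$2\nu\|D^Tu\|\|D^{-1}u\|\le u^T(A+\nu^2A^{-1})u\le1+\nu^2.$$

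With (2.6), $\|D\|=1$ and $\nu\|D^{-1}\|<1$, this gives

$$1-\|u-v\|\le\langle u,v\rangle\le\nu\|D^Tu\|\|D^{-1}v\|\le\tfrac12(1+\nu^2)+\|u-v\|.$$

Hence $1-\langle u,v\rangle=\frac12\|u-v\|^2\ge(1-\nu^2)^2/32$, and Lemma 2 yields (2.8). □

## 3 Global Convergence of the Polak–Ribière Version

The coefficient proposed in [12] is

$$\hat\beta_k=\frac{\|\hat g_k\|^2}{|\langle\hat g_k-\hat g^c_{k-1},\hat g_k\rangle|}. \tag{3.1}$$

As there, it is understood to be defined whenever it is used. If the denominator vanishes, one may restart.

**Theorem 4** *Let Assumptions 1–2 hold, let $\hat\beta_k$ be given by (3.1), and let $\alpha_k\le M<\infty$ for all $k$. Then*

$$f(x_k)\to-\infty\qquad\text{or}\qquad\|g_k\|\to0.$$

*More precisely, with $K=\max\{1,LM/d_l\}$ and $d_{-1}=0$,*

$$\|g_k\|\le Kd_u\,(2\|d_k\|+\|d_{k-1}\|)\qquad\text{for all }k. \tag{3.2}$$

*Proof.* By Lemma 1 it is enough to prove (3.2). At a restart $g_k=-D_k^TD_kd_k$, so (3.2) is immediate. At any other iteration write

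$$g=\hat g_k,\qquad e=\hat d^c_{k-1},\qquad y=\hat g_k-\hat g^c_{k-1}.$$

Assumptions 1–2 give

$$\|y\|\le d_l^{-1/2}LM\|d_{k-1}\|\le K\|e\|. \tag{3.3}$$

Apply the Cauchy–Schwarz inequality in (3.1), and recall from (2.4) that $g_{k-1}^Td_{k-1}\le0$. By (3.3),

$$\hat\beta_k\|e\|\ge\frac{\|g\|\|e\|}{\|y\|}\ge\frac{\|g\|}{K},\qquad\quad
\langle g,e\rangle=g_{k-1}^Td_{k-1}+\langle y,e\rangle\le K\|e\|^2. \tag{3.4}$$

Both $a=g$ and $b=-\hat\beta_ke$ thus have norm at least $\|g\|/K$, and Lemma 2 with $w=-\hat d_k$ gives

$$2\|\hat d_k\|\ge\Bigl(1-\frac{\langle g,e\rangle}{\|g\|\|e\|}\Bigr)\frac{\|g\|}{K}\ge\frac{\|g\|}{K}-\|e\|.$$

So $\|D_k^{-T}g_k\|\le K(2\|D_kd_k\|+\|D_kd_{k-1}\|)$, and (3.2) follows from $\|D_k\|^2\le d_u$. □

When $f_\infty>-\infty$, inequality (3.2), Lemma 1 and the triangle inequality in $\ell^2$ give more than is stated in [12]:

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{9K^2d_u^2\,L\,(f(x_0)-f_\infty)}{\mu(1-\eta)d_l^2}. \tag{3.5}$$

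In particular, $\min_{k<N}\|g_k\|=O(N^{-1/2})$.

## 4 Scaling Matrices

Let $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The first inequality in (2.5) uses neither assumption and shows that $s_i^Ty_i>0$.

We speak of *limited memory BFGS scaling* if, for a fixed $m$, each $D_k^TD_k$ is obtained from a matrix $\gamma I$ by at most $m$ updates

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty} \tag{4.1}$$

with earlier pairs $(s,y)=(s_i,y_i)$. Here $\gamma$ is $1$, $\|y_j\|^2/\|s_j\|^2$ or $\|y_j\|^2/s_j^Ty_j$ for some $j<k$. This covers both strategies S1 and S2 of [12].

**Assumption 3** *The set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is convex. On an open set containing it, $f$ is $C^2$ and $M_lI\preceq\nabla^2f\preceq M_uI$, where $M_l>0$.*

By Taylor's formula, this assumption implies

$$f(z)\ge f(x)+\nabla f(x)^T(z-x)+\tfrac12M_l\|z-x\|^2\qquad(x,z\in\mathcal L). \tag{4.2}$$

The next fact is standard. It is proved in [7] and [12] with traces and determinants, and we include a proof with norms.

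**Lemma 5** *Under Assumptions 1 and 3, limited memory BFGS scaling satisfies Assumption 2.*

*Proof.* For $i\ge1$ we have $s_i^Ty_i\ge M_l\|s_i\|^2$ and $\|y_i\|\le L\|s_i\|$. Since also $s_0^Ty_0>0$, there is $c\ge1$ with $\max\{\|s_i\|^2,\|y_i\|^2\}\le c\,s_i^Ty_i$ for all $i$. It follows that $c^{-2}\le\gamma\le c^2$.

The update (4.1) preserves positive definiteness, and its inverse is $B_+^{-1}=V^TB^{-1}V+ss^T/s^Ty$ with $V=I-ys^T/s^Ty$ (see [8]). Therefore

$$\|B_+\|\le\|B\|+c,\qquad\|B_+^{-1}\|\le(1+c)^2\|B^{-1}\|+c.$$

After at most $m$ updates, both norms are bounded independently of $k$. □

## 5 Convergence with BFGS Scaling Matrices

The algorithms CG–LBFGS–1 and CG–LBFGS–2 of [12] are instances of *Algorithm* with limited memory BFGS scaling. A quasi-Newton step $D_k^TD_kd_k=-g_k$ is a restart, and its Wolfe conditions coincide with (2.2)–(2.3). We also read their instruction $\hat\beta_k=0$ after a change of matrix as a restart, since literal substitution in (2.1) would stop the algorithm. At their remaining iterations $D_k=D_{k-1}$, so their coefficient is (3.1).

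**Theorem 6** *Let Assumptions 1 and 3 hold, and let Algorithm use (3.1) and limited memory BFGS scaling. Then $\{x_k\}$ converges to the minimizer of $f$.*

*Proof.* Assumption 2 holds by Lemma 5. By (4.2), $\mathcal L$ is compact and contains the unique minimizer $\bar x$ of $f$. In particular, $\{g_k\}$ is bounded.

Suppose that $\inf_k\|g_k\|>0$. Then (3.1) gives a constant $b\in(0,1]$ with $\hat\beta_k\ge b$ whenever (2.1) is used. Equality holds in (2.4) unless (2.1) returns $d_k=\hat\beta_kd_{k-1}$. In that case (2.3) gives

$$-g_k^Td_k\le\hat\beta_k\eta\|\hat d_{k-1}\|^2\le d_u\|d_k\|^2/\hat\beta_k.$$

So $-g_k^Td_k\le(d_u/b)\|d_k\|^2$ at every iteration. For $k\ge1$, (4.2) and $f(x_{k+1})\le f(x_k)$ give $\frac12M_l\alpha_k\|d_k\|^2\le-g_k^Td_k$. The step-sizes are therefore bounded, and Theorem 4 gives $g_k\to0$, a contradiction.

Thus $\inf_k\|g_k\|=0$. Since $f(x_k)-f(\bar x)\le\|g_k\|\|x_k-\bar x\|$ for $k\ge1$ and the values decrease, $f(x_k)\to f(\bar x)$. Now (4.2) with $x=\bar x$ gives $x_k\to\bar x$. □

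## 6 An Example

In [12, Theorem 3], condition (2.7) is printed only for the whole sequence, and the conclusion is that every cluster point is stationary. The proof there applies (2.7) along subsequences. We show that the condition for the whole sequence is not enough. This does not affect Theorems 4 and 6. As in the cycling examples of Powell [9], we prescribe the iterates and then fit a function to them.

Identify $\mathcal R^2$ with the complex plane. For $j\ge0$ put

$$r_j=1+2^{-j},\qquad q_j=r_je^{\mathrm ij\pi/3},\qquad p_{2j}=q_j,\qquad p_{2j+1}=\tfrac12(q_j+q_{j+1}).$$

The points $p_k$ are distinct, none is a cluster point of the sequence, and $\|p_{k+1}-p_k\|\le1$. Let $u_k$ be the unit vector along $p_{k+1}-p_k$. For odd $k$ we have $u_k=u_{k-1}$. For $k=2j\ge2$ we have $\langle u_k,u_{k-1}\rangle>0$, because

$$2\langle q_{j+1}-q_j,q_j-q_{j-1}\rangle=r_j(r_{j+1}+r_{j-1}-2r_j)+r_{j+1}r_{j-1}>0.$$

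Choose smooth functions $\chi_k$ with disjoint compact supports such that $\chi_k(p)=2-\langle u_k,p-p_k\rangle$ near $p_k$. Choose $\varepsilon_k>0$ with $\varepsilon_{k+1}\le\eta\varepsilon_k/2$ and $\sum_k\varepsilon_k\|\chi_k\|_{C^2}<\infty$. On $\mathcal R^2\times\mathcal R$ define the $C^2$ function

$$f(p,z)=z\,\mathrm{Im}(p^3)+\sum_k\varepsilon_k\chi_k(p).$$

Multiply it by a smooth, compactly supported function equal to $1$ on the ball of radius $3$ about the origin. The result is bounded and has a globally Lipschitz gradient. Take $D_k=I$ and

$$x_k=(p_k,0),\quad d_k=(\varepsilon_ku_k,0),\quad \alpha_k=\frac{\|p_{k+1}-p_k\|}{\varepsilon_k},\quad \hat\beta_k=\frac{\varepsilon_k}{\varepsilon_{k-1}\langle u_k,u_{k-1}\rangle}.$$

Then $f(x_k)=2\varepsilon_k$, $g_k=(-\varepsilon_ku_k,\mathrm{Im}(p_k^3))$ and $d_0=-g_0$.

For $k\ge1$, both $g_k$ and $-\hat\beta_kd_{k-1}$ have scalar product $\|d_k\|^2$ with $-d_k$, so no point between them is shorter than $d_k$. Moreover, $-d_k$ equals the first vector for even $k$ and the second for odd $k$. This proves (2.1). Conditions (2.2)–(2.3) follow from

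$$f(x_k)-f(x_{k+1})\ge\varepsilon_k\ge\alpha_k\|d_k\|^2,\qquad 0>g_{k+1}^Td_k\ge-\varepsilon_{k+1}\varepsilon_k\ge-\eta\|d_k\|^2.$$

The second chain also gives (2.6) with $\nu_2=1/2$. Since $g_{2j}\to0$, condition (2.7) holds for the whole sequence. Yet $x_{12j+1}\to(\frac{\sqrt3}{2}e^{\mathrm i\pi/6},0)$, where $\partial f/\partial z=3\sqrt3/8\ne0$.

## 7 Conclusions

Under Assumptions 1–2 and with bounded step-sizes, the convergence theorem of Pytlak and Tarnawski follows from two facts. The line search makes the directions square summable unless $f(x_k)\to-\infty$, and the bisector inequality bounds each gradient by two consecutive directions. The argument needs no subsequences or formula for the point $\mathbf{Nr}$. It allows arbitrary restarts and gives the explicit estimate (3.5).
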